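# Convergence rates for state constrained capture basins at almost every margin, without controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capture basin of a target under state constraints is a sublevel set of a Lipschitz function, which monotone finite difference schemes of mesh $h$ approximate uniformly at the rate $h^{1/2}$. We ask how fast the basin itself is approximated when no controllability is assumed. The level acts as a margin on the target and on the constraints. We consider Lipschitz data in $\mathbb R^d$, $d\ge2$, convex velocity sets, a bounded target, and a fixed horizon. For almost every margin, the error in volume and the $L^1$ error on the truncated minimal time are $O(h^{1/2})$, while the Hausdorff error is $O(h^{1/(2d)})$ up to a logarithm. Both exponents are optimal for $C^\infty$ data, the first when $d\ge3$ and the second when $d\ge5$. For each $d\ge5$ we construct one smooth problem, with a scalar control, on which every scheme of the standard monotone class has Hausdorff error at least $h^{1/(2d)+o(1)}$, for every margin in an interval and every sufficiently large horizon.

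**Key words.** capture basin, state constraints, minimal time, level-set method, monotone schemes, Hausdorff distance

**AMS subject classifications.** 93B03, 49L25, 65M15, 65M06

## 1. Introduction

This paper concerns the accuracy with which the level-set method locates a state constrained capture basin. Let $y_x^\alpha$ solve

$$\dot y(s)=f(y(s),\alpha(s)),\qquad y(0)=x\in\mathbb R^d,\tag{1.1}$$

where $\alpha$ is measurable with values in a compact set $A$. Two Lipschitz functions $g,\vartheta_0$ and a number $c$, which we call the *margin*, define a constraint set and a target:

$$\mathcal K_c:=\{g\le c\},\qquad \mathcal C_c:=\{\vartheta_0\le c\}.$$

The capture basin $\mathrm{Cap}_c(t)$ is the set of points from which some trajectory stays in $\mathcal K_c$ on $[0,t]$ and lies in $\mathcal C_c$ at time $t$. The minimal time is $\mathcal T_c(x):=\inf\{t\ge0: x\in \mathrm{Cap}_c(t)\}$.

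Bokanowski, Forcadel, and Zidani [3] studied the function

$$\vartheta(x,t):=\inf_\alpha\ \max\Big(\vartheta_0(y_x^\alpha(t)),\ \max_{0\le s\le t}g(y_x^\alpha(s))\Big).\tag{1.2}$$

Without any controllability, it is Lipschitz on bounded time intervals and solves a Hamilton–Jacobi obstacle problem. For convex velocity sets it satisfies

$$\mathrm{Cap}_c(t)=\{\vartheta(\cdot,t)\le c\}.\tag{1.3}$$

They also proved, by the method of [5], that monotone schemes approximate $\vartheta$ with uniform error $O(\sqrt h)$. Their numerical comparison [3, Table 6.1] reports a different quantity, the Hausdorff distance between the computed and exact fronts. A uniform estimate on $\vartheta$ does not control this distance. What is its order?

Known rates for related problems generally rest on a stability hypothesis. First order estimates for constrained differential inclusions hold under inward pointing conditions [2]. The viability algorithm converges in great generality [11], and at a linear rate under a shadowing property [10]. For error estimates on value functions and minimal times, see also [4, 1]. In a simple test case, front errors comparable to the mesh size have been observed [6]. We know of no earlier Hausdorff rate for the level-set scheme that is free of such hypotheses, and of no matching lower bound.

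Some margins must be excluded, since the computed basin need not converge at all (Remark 2). For smooth data, one might hope that almost every level of $\vartheta$ is nondegenerate, which would give the rate $h^{1/2}$. We show that volumes and minimal times do have this rate, but that the worst-case Hausdorff exponent is $1/(2d)$ when $d\ge5$. Thus the dimension affects the order of convergence, in addition to the cost of the grid.

The upper bounds follow from a short counting argument. The main work is the lower bound, which shows that infinite smoothness of the data does not improve the exponent.

Section 2 states the results, and section 3 proves the upper bounds. Section 4 quantifies numerical diffusion at a kink. The smooth example is built in section 5 and analyzed in section 6.

**Notation.** We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the canonical basis. The Hausdorff distance $d_H$ refers to $|\cdot|$. It equals $0$ between two empty sets and $+\infty$ if exactly one set is empty.

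## 2. Main results

We make the following assumptions on the data.

(H1) The function $f$ is continuous, bounded, and Lipschitz in $x$ uniformly in the control. Each set $f(x,A)$ is convex.

(H2) The functions $g$ and $\vartheta_0$ are bounded and Lipschitz.

Put $H(x,P):=\max_{a\in A}(-f(x,a)\cdot P)$. Fix $\lambda>0$, and let $\Delta t:=\lambda h$ and $t_n:=n\Delta t$. On the grid $h\mathbb Z^d$, the scheme of [3] is

$$v^0=\max(\vartheta_0,g),\qquad v^{n+1}=\max(Sv^n,g),\qquad S\phi:=\phi-\Delta t\,\mathcal H(x,D^+\phi,D^-\phi),\tag{2.1}$$

where $D^\pm$ are the forward and backward difference gradients.

(H3) The function $\mathcal H(x,P^+,P^-)$ is Lipschitz in $(P^+,P^-)$ uniformly in $x$, nonincreasing in each $P_i^+$, and nondecreasing in each $P_i^-$. Moreover, $\mathcal H(x,P,P)=H(x,P)$, and for every $x$ and a.e. $(P^+,P^-)$,
$$\lambda\sum_{i=1}^d\big(|\partial_{P_i^+}\mathcal H|+|\partial_{P_i^-}\mathcal H|\big)\le1 .$$

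This class contains the upwind and Lax–Friedrichs schemes, and (H3) makes $S$ order preserving.

Let $v_h(\cdot,t)$ be the multilinear interpolant of $v^n$, where $n=\lfloor t/\Delta t\rfloor$. Besides (1.3) and the Lipschitz continuity of $\vartheta$, we use one result of [3], its Theorem 5. Under (H1)–(H3), for every $T>0$ there is $K_T$ such that, for small $h$,

$$|v_h-\vartheta|\le K_T\sqrt h\qquad\text{on }\mathbb R^d\times[0,T].\tag{2.2}$$

(The consistency condition of [3] is written without a factor $|P|$, but the proof applies it only to bounded gradients. It therefore covers (H3).)

The computed basin and minimal time are
$$\mathrm{Cap}^h_c(t):=\{v_h(\cdot,t)\le c\},\qquad \mathcal T_c^h(x):=\inf\{t\ge0:v_h(x,t)\le c\}.$$
We measure their errors by

$$\begin{aligned}
E_h(c,t)&:=\min\big(1,\ d_H(\mathrm{Cap}^h_c(t),\mathrm{Cap}_c(t))\big),\\
E^{\rm front}_h(c,t)&:=\min\big(1,\ d_H(\partial\mathrm{Cap}^h_c(t),\partial\mathrm{Cap}_c(t))\big),\\
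E^{\rm vol}_h(c,t)&:=\operatorname{meas}\big(\mathrm{Cap}^h_c(t)\,\triangle\,\mathrm{Cap}_c(t)\big),\\
E^{\rm time}_h(c,t)&:=\int_{\mathbb R^d}\big|\min(\mathcal T_c^h,t)-\min(\mathcal T_c,t)\big|\,dx .
\end{aligned}$$

We normalize the range of margins to $[0,1]$.

**Theorem 1** (upper bounds). *Assume (H1)–(H3), $d\ge2$, and that $\{\vartheta_0\le\bar c\}$ is bounded for some $\bar c>1$. Fix $t>0$. As $h\to0$, the following hold.*

(i) *$\int_0^1E_h(c,t)\,dc=O(h^{1/(2d)})$.*

(ii) *For a.e. $c\in[0,1]$, $E_h(c,t)=O(h^{1/(2d)}|\log h|^{2/d})$.*

(iii) *For a.e. $c\in[0,1]$, $E_h^{\rm vol}(c,t)+E_h^{\rm time}(c,t)=O(\sqrt h)$.*

*Assertions (i) and (ii) also hold for $E_h^{\rm front}$.*

**Definition 1.** A problem is *smooth* if $A=[-1,1]$ and $f(x,a)=f_0(x)+af_1(x)$, where $f_0,f_1$ are $C^\infty$ and bounded together with all their derivatives, and if $g+1$ and $\vartheta_0-3$ belong to $C_c^\infty(\mathbb R^d)$ and have disjoint supports.

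Smooth problems satisfy the assumptions of Theorem 1 on the data, and $\mathcal C_c\subset\mathcal K_c$ for $c\in[0,1]$. By Sard's theorem, almost every such $c$ is a regular value of $g$ and $\vartheta_0$. The obstacle and the target are then bounded sets with smooth boundary.

**Theorem 2** (optimality of the Hausdorff exponent). *For every $d\ge5$ there are a smooth problem and a constant $C$ with the following property. For every scheme satisfying (H3) there is $t_*$ such that, for every $t>t_*$, every $c\in[0,1]$, and all sufficiently small $h$,*

$$\min\big(E_h(c,t),E_h^{\rm front}(c,t)\big)\ \ge\ h^{1/(2d)}\exp\big(-C\sqrt{|\log h|}\big).\tag{2.3}$$

*In particular, for each $t>t_*$ and a.e. $c\in[0,1]$, both errors equal $h^{1/(2d)+o(1)}$.*

It is observed in [3, Remark 14] that the choice of level-set functions affects the numerical results. The next statement shows that no fixed nondegenerate choice removes (2.3). We call $\varphi$ a *nondegenerate level-set function* for a closed set $F$ if it is bounded and Lipschitz, $\{\varphi\le0\}=F$, and $\varphi\ge\mu\min(1,\operatorname{dist}(\cdot,F))$ outside $F$ for some $\mu>0$. Truncated signed distances are examples.

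**Corollary 1.** *In the problem of Theorem 2, let $c\in[0,1]$ be a regular value of $g$ and $\vartheta_0$. Run a scheme satisfying (H3) with any fixed nondegenerate level-set functions for $\mathcal K_c$ and $\mathcal C_c$, and take the zero sublevel set as the computed basin. Then (2.3) holds for every sufficiently large $t$ and all sufficiently small $h$.*

**Theorem 3** (optimality in volume and in time). *For every $d\ge3$ there is a smooth problem such that, for every scheme satisfying (H3), every $c\in[0,1]$, and all sufficiently small $h$,*
$$\min\big(E_h^{\rm vol}(c,9),E_h^{\rm time}(c,9)\big)\ge\sqrt h/8 .$$
*In this problem $\vartheta(\cdot,9)$ is affine on a fixed open set, on which $v_h(\cdot,9)\ge\vartheta(\cdot,9)+\sqrt h/2$.*

### 2.1. Some comments

**Remark 1.** The loss in Theorem 2 is caused by the state constraint. Take a smooth problem with $g\equiv-1$, and let $c\in[0,1]$ be a regular value of $\vartheta_0$. Then $d_H(\mathcal C_{c+\varepsilon},\mathcal C_{c-\varepsilon})=O(\varepsilon)$. Each basin is the union of the images of its target under the backward flows, which are uniformly Lipschitz. Hence (2.2) gives $E_h(c,t)=O(\sqrt h)$.

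**Remark 2.** The words "almost every" in Theorem 1 cannot be removed. At the end of section 4 we give a smooth problem and a margin for which a fixed box lies in the exact basin and misses all fine numerical basins.

**Remark 3.** Storing the digits of a critical value in the coordinates of a critical point goes back to Whitney [14] and Kupka [7]. Counting nearly critical values is the theme of [15]. Sard's property has recently been shown to fail for sub-Riemannian endpoint maps [8, 13]. Theorem 2 needs more than such a failure: at each scale $r$, the function $\vartheta(\cdot,t)$ must have essentially as many approximate local minimum values as there are cubes of side $r$.

**Remark 4.** The example uses functions that vanish to infinite order. We make no claim about analytic or generic data, and we do not know the optimal Hausdorff exponent for smooth problems when $2\le d\le4$.

## 3. Proof of the upper bounds

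*Proof of Theorem 1.* Let $K_t\sqrt h\le\varepsilon<\bar c-1$. Since $f$ is bounded, all the exact and computed basins with $c\le1$ lie in a fixed cube. For $r\in(0,1]$, cover this cube by at most $C_0r^{-d}$ closed cubes $Q$ of side $r$.

Let $\mathcal Z(\varepsilon,r)$ be the set of numbers within $\varepsilon$ of some $\min_Q\vartheta(\cdot,t)$ or $\max_Q\vartheta(\cdot,t)$. Then

$$\operatorname{meas}\mathcal Z(\varepsilon,r)\le4C_0\,\varepsilon r^{-d}.\tag{3.1}$$

Take $c\in[0,1]\setminus\mathcal Z(\varepsilon,r)$. By (2.2), the numbers $\min_Q\vartheta-c$ and $\min_Qv_h-c$ are nonzero and have the same sign. The same is true of the maxima. For either function, $Q$ meets the $c$-sublevel set exactly when the minimum is below $c$. Being connected, $Q$ meets the boundary of that set exactly when $c$ lies between the minimum and the maximum. So the two basins meet the same cubes, and so do their boundaries. Consequently

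$$\max\big(E_h(c,t),E_h^{\rm front}(c,t)\big)\le r.\tag{3.2}$$

With $\varepsilon=K_t\sqrt h$, the integral of either error is therefore at most
$$\int_0^1\min(1,4C_0\varepsilon r^{-d})\,dr=O(\varepsilon^{1/d}),$$
which proves (i).

For (ii), put $r_j:=(2^{-j}j^{3/2})^{1/d}$. The sets $\mathcal Z(2^{-j},r_j)$ do not depend on $h$, and their measures are summable by (3.1). Almost every $c$ belongs to only finitely many of them. Apply (3.2) with the index $j$ for which $2^{-j-1}<K_t\sqrt h\le2^{-j}$.

For (iii), take again $\varepsilon=K_t\sqrt h$. For all $s\le t$,
$$\mathrm{Cap}_{c-\varepsilon}(s)\subset\mathrm{Cap}_c^h(s)\subset\mathrm{Cap}_{c+\varepsilon}(s).$$
Hence $E_h^{\rm vol}+E_h^{\rm time}\le F(c+\varepsilon)-F(c-\varepsilon)$, where
$$F(c):=\operatorname{meas}\mathrm{Cap}_c(t)+\int(t-\mathcal T_c)^+\,dx .$$
This function is finite and nondecreasing for $c<\bar c$, so it is differentiable almost everywhere. ∎

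## 4. Numerical diffusion at a kink

From now on we use the coordinates
$$\tau:=x_1,\qquad \xi:=x_2-x_1,\qquad z:=x_3,\qquad x':=(\xi,z,x_4,\dots,x_d).$$
Motion with velocity $e:=e_1+e_2$ increases $\tau$ and leaves $x'$ fixed. In our examples $f(x,A)=\{e\}$ on an open set. There (H3) gives $2=|\mathcal H(x,e,e)|\le1/\lambda$, so we may assume $\lambda\le1/2$.

The first two lemmas are forms of classical facts. Upwinding is the least diffusive monotone discretization (cf. [9]), and it smears a singularity over a width $\sqrt h$ (cf. [12]).

**Lemma 1.** *Assume (H3). Let $M\ge0$, and suppose that $\phi(x+he_i)-2\phi(x)+\phi(x-he_i)\ge-Mh^2$ for all $i$. Then*
$$S\phi(x)\ge\phi(x)-\Delta t\,H(x,D^+\phi(x))-C_1Mh\Delta t,$$
*where $C_1$ depends only on $\mathcal H$. If $f(x,A)=\{e\}$, this reads*

$$S\phi(x)\ge(1-2\lambda)\phi(x)+\lambda\phi(x+he_1)+\lambda\phi(x+he_2)-C_1Mh\Delta t.\tag{4.1}$$

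*Proof.* We have $D_i^-\phi\le D_i^+\phi+Mh$. Monotonicity and Lipschitz continuity in $P^-$ give $\mathcal H(x,D^+\phi,D^-\phi)\le\mathcal H(x,D^+\phi,D^+\phi)+C_1Mh$. ∎

On functions of $\xi$, the average in (4.1) acts as
$$\mathsf Pu(\xi):=\lambda u(\xi-h)+(1-2\lambda)u(\xi)+\lambda u(\xi+h).$$

**Lemma 2.** *The function $u_n:=\mathsf P^n|\cdot|$ is convex and $1$-Lipschitz, and $u_n(\xi)\le|\xi|+\sqrt{2ht_n}$. If $2t_n\ge h$, then $u_n\ge\sqrt{ht_n/2}$.*

*Proof.* We have $u_n(\xi)=\mathbb E|\xi+W|$, where $W$ is a sum of $n$ independent variables, each equal to $h$ or $-h$ with probability $\lambda$ apiece and to $0$ otherwise. Its variance is $\nu=2ht_n$, which gives the first assertions.

If $h^2\le\nu$, then $\mathbb EW^4\le3\nu^2+h^2\nu\le4\nu^2$. Since $u_n$ is even and convex, Hölder's inequality yields
$$u_n\ge\mathbb E|W|\ge\nu^{3/2}(\mathbb EW^4)^{-1/2}\ge\sqrt\nu/2 .\qquad∎$$

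The next lemma shows that a thin piece of the basin is lost by the scheme if it is transported for long enough.

**Lemma 3.** *Assume (H1)–(H3), and that $f(x,A)=\{e\}$ on $\{\tau\le0\}$. Fix $c\in\mathbb R$, $\kappa>0$, $T>0$, and $t>T+2(K_T+1)^2/\kappa^2$. Suppose that for each small $h$ there are a point $x^*$ and a radius $R\le1$ such that $\tau(x^*)\le-2$, $R/\sqrt h\to\infty$, and*

$$\vartheta(x,T)\ge c+\kappa|\xi(x)-\xi(x^*)|-\sqrt h\qquad\text{for }|x-x^*|\le R.\tag{4.2}$$

*Then, for small $h$, $v_h(\cdot,t)>c$ on the ball of radius $R/4$ centered at $x^*-(t-T)e$.*

*Proof.* Put $n_1:=\lfloor T/\Delta t\rfloor$ and $n_2:=\lfloor t/\Delta t\rfloor-n_1$. Let $\bar x$ be a node within $R/3$ of $x^*-(t-T)e$, and set $\bar x_n:=\bar x+(n_2-n)\Delta t\,e$. For small $h$ we have $|\bar x_0-x^*|\le R/2$. For $0\le n\le n_2$ define

$$\phi^n(x):=c-(K_T+1)\sqrt h+\kappa u_n\big(\xi(x)-\xi(x^*)\big)-\frac MR\|x-\bar x_n\|^2-(2C_1+2)\frac MR\,ht_n .$$

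We claim that $v^{n_1+n}\ge\phi^n$ on the grid, provided $M$ is large, independently of $h$.

For $n=0$ and $|x-x^*|\le R$, this follows from (2.2) and (4.2). At any other node, $\rho:=|x-\bar x_0|\ge R/2$. Let $L$ be a Lipschitz constant of $\vartheta(\cdot,T)$. Applying (4.2) at $\bar x_0$, we find that the inequality in (4.2) holds at $x$ up to an error $(L+2\kappa)\rho$. The quadratic term absorbs this error if $M\ge2(L+2\kappa)$.

Assume the claim at step $n$. If $\rho:=|x-\bar x_{n+1}|\ge1$, Lemma 2 gives, for $M$ large,
$$\phi^{n+1}(x)\le c+\kappa(2\rho+1+\sqrt{2ht})-M\rho^2\le\inf g\le v^{n_1+n+1}(x).$$
Otherwise $\tau(x)<0$, and (4.1) applies to $\phi^n$ with $2M/R$ in place of $M$. The average in (4.1) turns $u_n$ into $u_{n+1}$. It turns $\|x-\bar x_n\|^2$ into at most $\|x-\bar x_{n+1}\|^2+2h\Delta t$. Thus
$$v^{n_1+n+1}(x)\ge S\phi^n(x)\ge\phi^{n+1}(x),$$
and the claim follows.

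Evaluating at $n=n_2$ and $x=\bar x$, we obtain
$$v_h(\bar x,t)\ge c+\Big(\kappa\sqrt{t_{n_2}/2}-K_T-1\Big)\sqrt h-O(h/R).$$
Since $t_{n_2}\to t-T$ and $h/R=o(\sqrt h)$, the right-hand side exceeds $c$ for small $h$, uniformly in $\bar x$. Interpolation finishes the proof. ∎

*Proof of Theorem 3.* Let $\beta\ge0$ be smooth, supported in $(1,2)$, with integral $1$. Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\beta_0$ is supported in $(9,10)$ and equals $1$ on $[9\frac14,9\frac34]$;
- $\beta_1$ is supported in $(4,9)$ and equals $1$ on $[5,8]$;
- $\omega$ is supported in $\{|x'|<3\}$ and equals $1$ on $\{|x'|\le2\}$.

Set
$$f:=e+a\beta(\tau)e_2,\quad \vartheta_0:=3+\omega(x')\beta_0(\tau)(z-\xi-3),\quad g:=-1+\omega(x'/2)\beta_1(\tau)(z+\xi+1).$$

Let $Q:=\{\frac14\le\tau\le\frac34,\ |x'|\le1\}$. From $x\in Q$, the cost in (1.2) at any horizon $s$ with $\tau+s\in[9\frac14,9\frac34]$ is $z+|\xi_{\rm final}|$. The control can make $\xi_{\rm final}=0$. Hence $\vartheta(x,s)=z$ for these $s$, which include $s=9$.

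Let $\Psi$ be smooth and nondecreasing, with bounded derivatives, such that $\Psi(s)\le\min(s,2)$ everywhere and $\Psi(s)=s$ for $s\le3/2$. Put $n_1:=\lfloor3/\Delta t\rfloor$ and $n_2:=\lfloor6/\Delta t\rfloor$, and define
$$U_n(\xi):=\begin{cases}-\xi,&n<n_1,\\ u_{n-n_1}(\xi),&n_1\le n<n_2,\\ \sqrt h,&n\ge n_2.\end{cases}$$
We prove by induction that, for a constant $C$ and small $h$,

$$v^n\ge\Psi(z+U_n(\xi))-Cht_n\qquad\text{whenever }t_n\le9.\tag{4.3}$$

For $n=0$, note that $\vartheta_0$ is a convex combination of $3$ and $z-\xi$. Next, $z+U_n(\xi)$ is convex and uniformly Lipschitz, and $\Psi'\ge0$. So the second differences of the right-hand side of (4.3) are at least $-Mh^2$ for a fixed $M$, and Lemma 1 applies.

If $n\ge n_2$, that right-hand side depends only on $z$. Since $\dot z=0$, the Hamiltonian in Lemma 1 vanishes, and the induction step follows.

Let $n<n_2$. At a node where $\vartheta(x,t_{n+1})\ge3$, (2.2) gives $v^{n+1}\ge2$, which suffices. At any other node, $\tau+t_{n+1}\in(9,10)$. Then $\tau>3$, the trajectory from $x$ has velocity $e$, and $x'\in\operatorname{supp}\omega$. By (4.1) and Taylor's formula,
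$$v^{n+1}(x)\ge\Psi(z+\mathsf PU_n(\xi))-Cht_{n+1}.$$
This is (4.3) at step $n+1$, except for two indices. If $n+1=n_1$, then $\tau\in[5,8]$, so also $v^{n+1}(x)\ge g(x)=z+\xi$. We may therefore replace $-\xi$ by $|\xi|$. If $n+1=n_2$, Lemma 2 gives $\mathsf PU_n\ge\sqrt h$. This proves (4.3).

At nodes adjacent to $Q$ we have $v^n\ge2$ for $n<n_2$, by (2.2). Together with (4.3), this gives
$$v_h(x,s)\ge z+\sqrt h/2\qquad\text{for }x\in Q,\ 0\le s\le9 .$$
The slab $Q\cap\{c-\sqrt h/2<z\le c\}$ has volume $2^{d-4}\sqrt h\ge\sqrt h/2$. It lies in $\mathrm{Cap}_c(9)\setminus\mathrm{Cap}_c^h(9)$. On it, $\mathcal T_c^h\ge9$ and $9-\mathcal T_c\ge\tau-\frac14$, and the mean of $\tau-\frac14$ is $\frac14$. Both lower bounds follow. ∎

If $z$ is replaced by the constant $\frac12$ in $g$ and $\vartheta_0$, the same proof gives $Q\subset\mathrm{Cap}_{1/2}(9)$ and $Q\cap\mathrm{Cap}_{1/2}^h(9)=\emptyset$ for small $h$. This is the example announced in Remark 2.

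## 5. A smooth problem that is degenerate at every margin

Let $d\ge5$, and put

$$r_k:=2^{-k},\qquad \eta_k:=2^{-\lceil\sqrt k\rceil},\qquad \varepsilon_k:=r_k^d\,\eta_k^{-4(d-2)}.\tag{5.1}$$

**Proposition 1.** *There are a smooth problem with $f(x,A)=\{e\}$ on $\{\tau\le0\}$, a time $T_1$, and an integer $k_0$ with the following property. For every $c\in[0,1]$ and $k\ge k_0$ there is a point $x_{c,k}$ such that, for every $t\ge T_1$, the point $x^*:=x_{c,k}-te$ satisfies*
$$\tau(x^*)\le-2,\qquad \xi(x^*)=c,\qquad \vartheta(x^*,t)\le c,$$
*and*

$$\vartheta(x,t)\ge c+|\xi(x)-c|-\varepsilon_k\qquad\text{for }|x-x^*|\le r_k/20.\tag{5.2}$$

In particular, lowering the margin by slightly more than $\varepsilon_k=r_k^{d-o(1)}$ moves the basin by at least $r_k/20$.

The idea is to split the binary expansion of $c$ into $d$ blocks of about $k$ digits and to store one block in each coordinate of $x^*$. The control must announce the digits, and a wrong announcement costs more than it gains. All $d$ coordinates are needed for storage, including the clock, the variable that accumulates the cost, and the variable through which the control acts.

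### 5.1. Elementary operations

Put $m:=d-4\ge1$, and write $x'=(\xi,z,q,w)$ with $w\in\mathbb R^m$. The dynamics will have the form
$$\dot\tau=1,\qquad \dot x'=F_0(\tau,x')+\alpha F_1(\tau,x').$$
We describe it by operations performed on successive intervals of the $\tau$ axis. In each case $\beta\ge0$ is a smooth bump with integral $1$, supported in the interval concerned.

- A *shear* is $\dot x'=\beta(\tau)W(x')$. When $W$ is constant along the resulting curve, it adds $W(x')$ to $x'$.
- A *move* of $z$ with amplitude $\ell$ is $\dot z=\ell\beta(\tau)\alpha$. It adds to $z$ any chosen number in $[-\ell,\ell]$. Moves of $q$ are defined likewise.
- A *test* of a function $G$ keeps $x'$ fixed and sets $g=-1+(\beta(\tau)/\max\beta)(G(x')+1)$. It contributes $\max(-1,G(x'))$ to the maximum in (1.2).

Outside the tests, $g=-1$.

Different scales will occupy different regions. We call $\{|w_1-1/k|\le k^{-3}\}$ the $k$th *lane*. Let $\chi$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. For $k_0$ large, the functions
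$$\chi_k(w_1):=\chi\big(k^3(w_1-1/k)\big),\qquad k\ge k_0,$$
have disjoint supports.

If $P_k$ are polynomials of bounded degree with coefficients $O(\eta_k)$, then $\sum_k\chi_kP_k$ is $C^\infty$, because $\eta_k$ decays faster than every power of $1/k$. All the terms depending on $k$ in section 5.2 have this form, and they are glued in this way.

Set $n_k:=k-4\lceil\sqrt k\rceil$, which is at least $k/2$ for $k\ge k_0$, and $\mathbb D_n:=2^{-n}\{0,1,\dots,2^n-1\}$. The next lemma provides a fourth operation, which we call a *selection*.

**Lemma 4.** *Let $(\nu_k)$ be one of the sequences $(k)$ and $(n_k)$. Let $V,V'$ be smooth functions of $w_1$ with values in the $(\xi,z,w)$ space, bounded with all derivatives and constant on each lane. There is a smooth dynamics on a unit $\tau$ interval such that, for trajectories remaining in lane $k$, the following hold.*

(i) *Every control adds $\sigma V+pV'$ to $(\xi,z,w)$, for some $\sigma,p\in[0,1]$ with $\operatorname{dist}(\sigma,\mathbb D_{\nu_k})\le p$.*

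(ii) *If $|q|\le2$ at entry, every $\sigma\in\mathbb D_{\nu_k}$ can be obtained with $p=0$ and with $q=0$ at exit.*

*Proof.* Take consecutive intervals $I_i$, $i\ge1$, of lengths $1/(2i^2)$, and use rescaled copies of one bump on their halves. Let $\Theta:\mathbb R\to[0,1]$ be smooth, with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. Put
$$\delta_i:=2^{-\sqrt i},\qquad \psi_i:=1-\sum_{k:\ \nu_k<i}\chi_k .$$

On the first half of $I_i$, move $q$ with amplitude $3\delta_{i-1}$. On the second half, shear by
$$2^{-i}\psi_i(w_1)\big(\theta_iV+2\theta_i(1-\theta_i)V'\big),\qquad \theta_i:=\Theta(q/\delta_i).$$
Only indices $k<2i$ occur in $\psi_i$. Thus the $C^j$ norm of the $i$th piece is
$$O\big(i^{C_j}(\delta_{i-1}+2^{-i}\delta_i^{-j})\big)$$
for some constant $C_j$. These norms are summable for each $j$, so the dynamics is smooth.

In lane $k$, the total increment is $\sigma V+pV'$ with
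$$\sigma=\sum_{i\le\nu_k}2^{-i}\theta_i,\qquad p=\sum_{i\le\nu_k}2^{-i}\,2\theta_i(1-\theta_i).$$
Round each $\theta_i$ to $0$ or $1$. Since $\min(\theta,1-\theta)\le2\theta(1-\theta)$, this proves (i). For (ii), steer $q$ to $0$ or to $\delta_i$ during the $i$th move, according to the desired digit. ∎

### 5.2. The data

We describe the operations in lane $k$, writing $r=r_k$ and $\eta=\eta_k$. Let
$$N:=2^{n_k}=\eta^4/r,\qquad \gamma_0:=1,\qquad \gamma_j:=rN^{1-j}\quad(1\le j\le m+3),\qquad \bar w:=(1/k,0,\dots,0).$$
Note that

$$r\gamma_{m+3}=\varepsilon_k,\qquad \gamma_{m+1}\le r/N,\qquad \gamma_{m+2}\le r^2.\tag{5.3}$$

Starting at $\tau=0$, perform the following operations. All selections use $\nu_k=n_k$, except in step 6.

1. Test $\xi$.
2. Subtract $\frac32\gamma_{m+3}q$ from $\xi$.
3. Select $(\sigma_{m+2},p_{m+2})$, subtracting $\eta\sigma_{m+2}$ from $z$ and $\frac32\gamma_{m+2}\sigma_{m+2}+r\eta p_{m+2}$ from $\xi$.
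4. Subtract $r\eta z^2$ from $\xi$.
5. Move $z$ with amplitude $2$, and then test $-z$.
6. Select $(\sigma_0,p_0)$ with $\nu_k=k$, subtracting $\sigma_0$ from $\xi$ and adding $2\sigma_0+6p_0$ to $z$.
7. For $j=1,\dots,m$, select $(\sigma_j,p_j)$, subtracting $\gamma_j\sigma_j$ from $\xi$, adding $2\gamma_j\sigma_j+2\eta p_j$ to $z$, and subtracting $\eta\sigma_j$ from $w_j$.
8. Add $2\eta\|w-\bar w\|^2$ to $z$.
9. Select $(\sigma_{m+1},p_{m+1})$, changing $\xi$ and $z$ as in step 7 with $j=m+1$, and adding $\eta\sigma_{m+1}$ to $w_1$.
10. Test $z+4\xi$.

Choose $T_0$ so that these operations end before $\tau=T_0-1$, and let $F_0=F_1=0$ elsewhere. The final cost near $\tau=T_0$ is given in lane $k$ by
$$G_0:=z-4\xi+2\eta\,(w_1-1/k-\tau+T_0)^2 .$$

We only use trajectories that cross $\tau=0$ with $|x'|\le2$ and $|w_1-1/k|\le2\eta$. Along them $w_1$ changes by at most $2\eta$, so they remain in lane $k$ when $k_0$ is large. Their $x'$ components also stay in a ball independent of $k$ and of the control.

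Let $\omega(x')$ be a smooth cutoff with compact support, equal to $1$ on that ball. Multiply $F_0$, $F_1$, and $g+1$ by $\omega$, and set
$$\vartheta_0:=3+\omega(x')\beta_0(\tau)(G_0-3),$$
where $\beta_0$ is a smooth cutoff supported in $\{|\tau-T_0|<1\}$ and equal to $1$ for $|\tau-T_0|\le\frac12$. This is a smooth problem in the sense of Definition 1.

### 5.3. Proof of Proposition 1

All terms $o(r)$ below are uniform in $c$, in the initial point, and in the control, as $k\to\infty$.

**Step 1. The cost of a trajectory.** Start from $(\tau,x')=(0,\xi,z,q,w)$, in the range just described, with horizon $T_0+s$, where $|s|\le\frac12$. Define
$$(a_1,\dots,a_{m+2}):=(w-\bar w,\ s,\ z),\qquad b_j:=a_j-\eta\sigma_j\quad(1\le j\le m+2),$$
and
$$\begin{aligned}
\Lambda&:=\tfrac32(\gamma_{m+2}\sigma_{m+2}+\gamma_{m+3}q)+r\eta\,(p_{m+2}+b_{m+2}^2),\\
\Sigma&:=\sum_{j=0}^{m+1}\gamma_j\sigma_j,\\
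\Pi'&:=3p_0+\eta\sum_{j=1}^{m+1}p_j+\eta\sum_{j=1}^mb_j^2,\qquad \Pi:=\Pi'+\eta(b_1-b_{m+1})^2 .
\end{aligned}$$

Let $\zeta$ be the value of $z$ after the move in operation 5. The final values of $\xi$ and $z$ are $\xi-\Lambda-\Sigma$ and $\zeta+2\Sigma+2\Pi'$. The final value of $w_1-1/k-\tau+T_0$ is $b_1-b_{m+1}$. The cost in (1.2) is therefore

$$J=\max\big\{-1,\ \xi,\ -\zeta,\ \ \zeta+4(\xi-\Lambda)-2\Sigma+2\Pi',\ \ \zeta-4(\xi-\Lambda)+6\Sigma+2\Pi\big\}.\tag{5.4}$$

Averaging each of the last two entries with $-\zeta$ gives

$$J\ge\max\big\{\xi,\ \ 2(\xi-\Lambda)-\Sigma+\Pi',\ \ 3\Sigma+\Pi-2(\xi-\Lambda)\big\}.\tag{5.5}$$

**Step 2. The reference point.** By successive divisions, every $c\in[0,1]$ can be written as
$$c=\sum_{j=0}^{m+2}\gamma_j\sigma_j^*+\gamma_{m+3}q^*,$$
with $\sigma_0^*\in\mathbb D_k$, $\sigma_j^*\in\mathbb D_{n_k}$ for $j\ge1$, and $q^*\in[0,1]$. Put $\Sigma^*:=\sum_{j\le m+1}\gamma_j\sigma_j^*$. By (5.3), $0\le c-\Sigma^*\le2r^2$.

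Take the initial point and the horizon defined by

$$\xi=c,\qquad q=q^*,\qquad a_j=\eta\sigma_j^*\quad(1\le j\le m+2).\tag{5.6}$$

By Lemma 4(ii), some control realizes $\sigma_j=\sigma_j^*$ and $p_j=0$ for all $j$, together with $\zeta=-c$. Then $\Pi=\Pi'=0$ and $\Lambda=\frac32(c-\Sigma^*)$. The last two entries of (5.4) equal $c-4(c-\Sigma^*)$ and $c$. Hence $J=c$.

**Step 3. Wrong digits are penalized.** Now consider an arbitrary control, and assume only that

$$|\xi-c|\le r/10,\qquad |q-q^*|\le r/10,\qquad |a_j-\eta\sigma_j^*|\le r/10\quad(1\le j\le m+2).\tag{5.7}$$

Write $\Delta_j:=|\sigma_j-\sigma_j^*|$. We claim that, for $k_0$ large,

$$9r\Delta_j\le\eta\,(p_j+b_j^2)\qquad(1\le j\le m+2).\tag{5.8}$$

If $\Delta_j\le1/(2N)$, then $\sigma_j^*$ is a nearest point of $\mathbb D_{n_k}$ to $\sigma_j$. So $\Delta_j\le p_j$, and (5.8) follows from $9r\le\eta$.

Otherwise, since $r/10\le\eta/(4N)$, we have $|b_j|\ge\eta\Delta_j/2\ge\eta/(4N)$. Thus
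$$b_j^2\ge\frac{\eta^2\Delta_j}{8N}=\frac{r\Delta_j}{8\eta^2},$$
and (5.8) follows from $72\eta\le1$.

We combine (5.8) with the elementary inequality $b_1^2+(b_1-b_{m+1})^2\ge\frac13(b_1^2+b_{m+1}^2)$. This gives

$$\Pi\ge3p_0+3r\sum_{j=1}^{m+1}\Delta_j,\qquad \Pi'\ge p_0+r\sum_{j=1}^m\Delta_j.\tag{5.9}$$

For $j=m+2$, (5.8) and (5.3) give $r\eta(p_{m+2}+b_{m+2}^2)\ge\frac32\gamma_{m+2}\Delta_{m+2}$. Hence

$$2\Lambda\ge3(c-\Sigma^*)-3\gamma_{m+3}|q-q^*|\ge3(c-\Sigma^*)-\varepsilon_k.\tag{5.10}$$

Directly from its definition, we also have $\Lambda=o(r)$.

**Step 4. The lower bound.** Choose $\hat\sigma_0\in\mathbb D_k$ with $|\sigma_0-\hat\sigma_0|\le p_0$. Recall that $\gamma_j\le r$ for $j\ge1$.

*Case 1: $\hat\sigma_0\ge\sigma_0^*$.* By (5.9), $3\Sigma+\Pi\ge3\Sigma^*$. The first and third entries of (5.5), together with (5.10), give
$$J\ge\max\{\xi,\ 3c-2\xi-\varepsilon_k\}\ge c+|\xi-c|-\varepsilon_k .$$

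*Case 2: $\hat\sigma_0\le\sigma_0^*-r$.* By (5.9), $\Sigma-\Pi'\le\Sigma^*-r+\gamma_{m+1}$. The second entry of (5.5), together with (5.3) and (5.7), gives
$$J\ge2\xi-c+r-o(r)\ge c+\tfrac45r-o(r)\ge c+|\xi-c|$$
for $k_0$ large.

In both cases $J\ge c+|\xi-c|-\varepsilon_k$. Taking the infimum over controls gives the same bound for $\vartheta((0,x'),T_0+s)$ under (5.7).

**Step 5. Conclusion.** On $\{\tau\le0\}$ we have $f=e$ and $g=-1$. Therefore
$$\vartheta((\tau,x'),t)=\vartheta((0,x'),t+\tau)\qquad\text{for }-t\le\tau\le0 .$$
Let $(x'_*,s_*)$ be the values defined by (5.6), so that $0\le s_*\le\eta$. Let $x_{c,k}$ be the point with coordinates $(\tau,x')=(T_0+s_*,x'_*)$, and put $T_1:=T_0+3$.

For $t\ge T_1$, the point $x^*=x_{c,k}-te$ has $\tau(x^*)\le-2$, and Step 2 gives $\vartheta(x^*,t)\le c$. If $|x-x^*|\le r/20$, then $x'$ and $s:=t+\tau(x)-T_0$ satisfy (5.7). Step 4 now gives (5.2). ∎

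## 6. Proof of the Hausdorff lower bound

*Proof of Theorem 2.* Take the problem of Proposition 1, and put $t_*:=T_1+2(K_{T_1}+1)^2$. Fix $t>t_*$ and $c\in[0,1]$.

For small $h$, let $k$ be the least integer $k\ge k_0$ with $\varepsilon_k\le\sqrt h$. By (5.1), $\log_2(1/\varepsilon_k)=dk-O(\sqrt k)$. Hence

$$r_k=h^{1/(2d)}\exp\big(O(\sqrt{|\log h|})\big).\tag{6.1}$$

Apply Lemma 3 with $T=T_1$, $\kappa=1$, $R=r_k/20$, and the point $x_{c,k}-T_1e$. It shows that $\mathrm{Cap}_c^h(t)$ misses the ball of radius $r_k/80$ centered at $x^*:=x_{c,k}-te$. Since $x^*\in\mathrm{Cap}_c(t)$, we get $E_h(c,t)\ge r_k/80$.

By (5.2), the point $x^*+2\varepsilon_ke_2$ lies outside $\mathrm{Cap}_c(t)$. So the exact front has a point within $2\varepsilon_k$ of $x^*$. The computed front is contained in the closed set $\mathrm{Cap}_c^h(t)$. It follows that, for small $h$,
$$E_h^{\rm front}(c,t)\ge r_k/80-2\varepsilon_k\ge r_k/100 .$$
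Together with (6.1), this proves (2.3). The last assertion follows from Theorem 1(ii). ∎

*Proof of Corollary 1.* Let $\tilde g,\tilde\vartheta_0$ be the chosen functions, and let $\tilde\vartheta$ be the corresponding value function (1.2).

Outside $\mathcal K_c$ we have $g-c\le L\min(1,\operatorname{dist}(\cdot,\mathcal K_c))$ for some $L$. By nondegeneracy, $\tilde g$ is bounded below there by a positive multiple of $g-c$.

On $\mathcal K_c$ we have $\tilde g\ge-L\min(1,\operatorname{dist}(\cdot,\partial\mathcal K_c))$, after increasing $L$. This last minimum is at most a constant times $c-g$, because $c$ is a regular value and $g=-1$ outside a compact set.

The same reasoning applies to the compact target $\mathcal C_c$. Hence there are $0<\kappa\le\kappa'$ such that the increasing function $\Phi(s):=\min(\kappa s,\kappa's)$ satisfies
$$\tilde g\ge\Phi(g-c),\qquad \tilde\vartheta_0\ge\Phi(\vartheta_0-c).$$
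Formula (1.2) gives $\tilde\vartheta\ge\Phi(\vartheta-c)$. By (5.2),
$$\tilde\vartheta(x,t)\ge\kappa|\xi(x)-c|-\kappa'\varepsilon_k\qquad\text{for }|x-x^*|\le r_k/20 .$$

Choose the least $k\ge k_0$ with $\kappa'\varepsilon_k\le\sqrt h$. Estimate (6.1) is unchanged, and Lemma 3 applies to $\tilde\vartheta$ at level $0$ for every sufficiently large $t$. The exact basin is still $\mathrm{Cap}_c(t)$, so the argument for Theorem 2 gives (2.3). ∎

## References

[1] M. Akian and S. Liu, *Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem*, arXiv:2407.06969, 2024.

[2] R. Baier, I. A. Chahma, and F. Lempio, *Stability and convergence of Euler's method for state-constrained differential inclusions*, SIAM J. Optim., 18 (2007), pp. 1004–1026.

[3] O. Bokanowski, N. Forcadel, and H. Zidani, *Reachability and minimal times for state constrained nonlinear problems without any controllability assumption*, SIAM J. Control Optim., 48 (2010), pp. 4292–4316.

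[4] P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, *Numerical schemes for discontinuous value functions of optimal control*, Set-Valued Anal., 8 (2000), pp. 111–126.

[5] M. G. Crandall and P.-L. Lions, *Two approximations of solutions of Hamilton–Jacobi equations*, Math. Comp., 43 (1984), pp. 1–19.

[6] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, *Reach-avoid problems with time-varying dynamics, targets and constraints*, arXiv:1410.6445, 2014.

[7] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., 16 (1965), pp. 954–957.

[8] A. Lerario, L. Rizzi, and D. Tiberio, *A sub-Riemannian endpoint map with no regular values*, arXiv:2609.05991, 2026.

[9] S. Osher, *Riemann solvers, the entropy condition, and difference approximations*, SIAM J. Numer. Anal., 21 (1984), pp. 217–235.

[10] J. Rieger, *Shadowing and the viability kernel algorithm*, Appl. Math. Optim., 60 (2009), pp. 429–441.

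[11] P. Saint-Pierre, *Approximation of the viability kernel*, Appl. Math. Optim., 29 (1994), pp. 187–209.

[12] T. Tang and Z.-H. Teng, *The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes*, Math. Comp., 64 (1995), pp. 581–589.

[13] B. Wang and I. Zelenko, *An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps*, arXiv:2610.24080, 2026.

[14] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[15] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
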